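\documentclass{amsart}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lem}{Lemma}

\newcommand{\T}{\mathbb{T}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cA}{\mathcal{A}}

\begin{document}

\title[]{An Energy Functional Whose Local Minima All Have Low Discrepancy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Low-discrepancy point set, gradient flow, energy functional, heat equation, vector balancing.}
\subjclass[2020]{11K38, 65D32, 90C26.}

\begin{abstract}
Steinerberger asked for energy functionals on sets $X$ of $N$ points in $\T^d$ whose gradient flow has a provably good effect on discrepancy. For $d \geq 2$ and $N \geq \max\{3,d\}$ we introduce a Lipschitz functional
$$ E(X) = \min_{N^{-4} \leq t \leq \log N} F(X,t),$$
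where $F$ is a soft maximum of the counting errors of boxes after heat flow for time $t$, plus $2d\log t$. Every local minimizer of $E$ has star discrepancy $\lesssim_d (\log N)^{d-1}/N$. This is the order of the Hammersley sets, and it is optimal for $d=2$. The gradient flow of $F$ in the variables $(X,t)$, started at $t = \log N$ from almost any set, produces a set with the same bound. A real-analytic functional of $X$ alone has both properties up to a factor $\sqrt{\log N}$. These functionals are not sums over pairs. For a variant built from a pair interaction we prove a bound on the periodic $L^2$-discrepancy, again optimal for $d=2$.
\end{abstract}

\maketitle

\section{Introduction}

\subsection{Introduction.} Let $X = (x_1, \dots, x_N)$ be a configuration of points in $\T^d \cong [0,1)^d$. A \emph{box} is a product of $d$ arcs, the whole circle being allowed as an arc. The discrepancy of $X$ is
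$$ D_N(X) = \sup_{B \text{ box}} \left| \frac{\#\{ n : x_n \in B\}}{N} - |B| \right|.$$
It dominates the star discrepancy $D_N^*(X)$, so by the Koksma--Hlawka inequality it controls the error of numerical integration for functions of bounded variation. The classical constructions, such as Hammersley sets and digital nets, are arithmetic in nature and satisfy $D_N \lesssim_d (\log N)^{d-1}/N$ (see \cite{dick, mat}). Schmidt \cite{sch} showed that this cannot be improved when $d=2$.

Steinerberger \cite{stein} proposed to obtain good sets by letting the points repel each other. He introduced the energy
\begin{equation}\label{eq:st}
 \sum_{m \neq n} \prod_{j=1}^{d} \big(1 - \log (2 \sin (\pi |x_{m,j} - x_{n,j}|))\big),
\end{equation}
found numerically that its gradient flow improves many standard sets, and proved that planar lattice rules are critical points.

\subsection{The problem.} The Open Problem in \cite[\S 1.2]{stein} asks for further functionals whose gradient flow is good for discrepancy, for rigorous statements about them, and for their behavior in high dimension.

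The difficulty lies in the local minima. The energy \eqref{eq:st} is infinite when two points share a coordinate, so its flow never changes the cyclic order of the points along an axis. A set that starts out ordered like the diagonal stays so, and its discrepancy stays of size $\sim 1$. One could force a good outcome by minimizing the distance to a fixed Hammersley set, but this presupposes the construction one is looking for. We therefore read the problem as follows.

\begin{quote}
\textbf{Question.} Is there an explicit energy, defined without reference to any known low-discrepancy set, such that \emph{every} local minimizer has discrepancy $\lesssim_d (\log N)^{d-1}/N$?
\end{quote}

We show that the answer is yes for all $d \geq 2$, and that a gradient flow finds sets of this quality from almost every initial configuration. The same energy gives $D_N \leq 20\sqrt{d/N}\log N$ in every dimension.

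\subsection{Related results.} Rigorous work on \eqref{eq:st} and similar energies includes the greedy sequences of \cite{steind}, for which $D_N^* \lesssim (\log N)^d N^{-1/2}$ is proved there, and the study of special minimizing configurations by Bilyk, Nagel \& Ruohoniemi \cite{bnr}. Stationary points of kernel discrepancies are analyzed as cubature rules in \cite{mmd}. On the numerical side, Cl\'ement, Doerr \& Paquete \cite{cdp} found that the flow of \eqref{eq:st} can damage well-optimized sets. Cl\'ement et al.\ \cite{clement} found that gradient descent on the $L^2$-discrepancy depends strongly on the initial set, and conjectured that this is because the relative positions of the points hardly change. We know of no earlier published answer to the Question, even with a larger power of $\log N$.

Several ingredients of our argument have a history. The heat kernel is used to place quadrature points in \cite{sachs}. Boufad\`ene \& Vialard \cite{bv} use the heat flow to rule out spurious local minima of the Coulomb discrepancy on the space of measures. The hyperbolic cosine as a potential goes back to Spencer \cite{spencer}, and optimizing through a sequence of smoothings is known as graduated optimization \cite{blake}. The classical transference principle (see \cite{abn, mat}) turns balanced colorings into well-distributed sets by repeated halving. We use colorings in a different way, as test vectors for a Hessian. For that purpose vector colorings suffice, and the ones we need come from the circle of ideas in \cite{brs, chewi, lss, nik13}; see \S 3.2.

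For $d \geq 3$ we make no claim that the exponent $d-1$ is optimal among all point sets (see \cite{ullrich} for a discussion of recent progress on that question). Our concern is what can be guaranteed for all local minima of one energy.

\subsection{Outline of the paper.} The functional and all results are stated in \S 2. In \S 3 we compute a second variation, which explains the form of the functional, and construct the test vectors. The proofs are completed in \S 4.

\section{An energy functional}

\subsection{The functional.} Throughout the paper, $d \geq 2$, $N \geq \max\{3,d\}$ and
$$ \tau = N^{-4}, \qquad T = \log N, \qquad L = 3 \log N, \qquad \lambda = \max\left\{ L^{2-d}, \sqrt{d/N} \right\} \leq 1.$$
For a box $B$, let $u_B(t, \cdot) = e^{t\Delta} 1_B$ be the solution of the heat equation on $\T^d$ with initial datum $1_B$. The smoothed counting error is
$$ \rho_B(X,t) = \sum_{n=1}^{N} u_B(t,x_n) - N|B|.$$
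Let $\cB$ be the family of products of half-open arcs with endpoints in $N^{-1}\Z$, so that $\#\cB \leq N^{2d}$. We define
$$ F(X,t) = 2d \log t + \log \sum_{B \in \cB} \cosh\big(\lambda \rho_B(X,t)\big), \qquad E(X) = \min_{\tau \leq t \leq T} F(X,t).$$
The function $F$ is real-analytic for $t>0$. The energy $E$ is Lipschitz and symmetric in the points. The minimum over $t$ selects a scale: a badly distributed set is judged at a coarse scale, where points pass each other freely, while the term $2d \log t$ rewards sets that are also regular at fine scales.

\begin{thm}\label{thm:main}
Every local minimizer $X$ of $E$ satisfies
\begin{equation}\label{eq:main}
 D_N(X) \leq \frac{20 d \log N}{\lambda N} \leq \min\left\{ \frac{7d\,(3 \log N)^{d-1}}{N}, \ 20 \sqrt{\frac{d}{N}} \log N \right\}.
\end{equation}
\end{thm}

Local minimizers need not be strict, and the points need not be distinct. In the plane, $\lambda = 1$ and the bound reads $D_N \leq 40 (\log N)/N$, which is optimal up to the constant. The second bound in \eqref{eq:main} is within a logarithm of the bound $D_N^* \lesssim \sqrt{d/N}$ of Heinrich, Novak, Wasilkowski \& Wo\'zniakowski \cite{hnww}.

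\subsection{The gradient flow.} The minimization over $t$ never has to be carried out. One can treat $t$ as one more coordinate and follow
\begin{equation}\label{eq:flow}
 \dot X = - \nabla_X F(X,t), \qquad \dot t = - \partial_t F(X,t).
\end{equation}

\begin{thm}\label{thm:flow}
For almost every $X_0 \in (\T^d)^N$, the solution of \eqref{eq:flow} starting at $(X_0, T)$ reaches $t = \tau$ in finite time. When it first does so, $X$ satisfies \eqref{eq:main}.
\end{thm}

This is a statement about the outcome. We do not claim that the discrepancy decreases monotonically along the flow.

\subsection{Computation.} Evaluating $F$ and its gradient takes $\mathcal{O}(dN \#\cB)$ arithmetic operations and evaluations of one-dimensional heat-smoothed indicators and their derivatives. Far fewer boxes than those in $\cB$ are needed. Let $1 \leq q \leq \lceil \log_2 N \rceil$ be an integer and $b = \lceil N^{1/q} \rceil$. An arc of \emph{level} $m \geq 1$ is one of the $b^m$ intervals
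$$ [\, a b^{1-m}, \ a b^{1-m} + c b^{-m}), \qquad a,c \in \Z, \quad 0 \leq a < b^{m-1}, \quad 1 \leq c \leq b.$$
Let $\cB_q$ consist of the products of arcs with levels $m_1 + \dots + m_d \leq q+d$. Then
$$\# \cB_q \leq \binom{q+d}{d} b^{q+d} \lesssim_{d,q} N^{1+d/q}.$$

\begin{proposition}\label{prop:sparse}
If $\cB$ is replaced by $\cB_q$, then Theorems \ref{thm:main} and \ref{thm:flow} hold with \eqref{eq:main} replaced by $D_N(X) \lesssim_d q^d (\log N)^{d-1}/N$.
\end{proposition}

Thus a gradient can be computed at cost $\mathcal{O}_{d,\varepsilon}(N^{2+\varepsilon})$, for any $\varepsilon>0$, while losing only a constant factor in the discrepancy. The cost for \eqref{eq:st} is $\mathcal{O}(dN^2)$. If one also uses the Hessian, the exceptional initial sets disappear and the number of steps is polynomial.

\begin{proposition}\label{prop:steps}
From every $(X_0,T)$, the descent method for $F$ described in \S 4.5 (in exact arithmetic) reaches a set satisfying \eqref{eq:main} within $\mathcal{O}(d N^6 \log N)$ steps. Each step lowers $t$ or moves $X$ along an eigenvector of $\nabla_X^2 F$.
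\end{proposition}

We have not tried to optimize this count, and we report no numerical experiments.

\subsection{Related functionals.} One may prefer a smooth energy that depends on the points only. Replacing the minimum over $t$ by an integral achieves this at the price of a factor $\sqrt{\log N}$. Let $\widetilde\lambda = L^{3/2-d}/2$ and
$$ \widetilde E(X) = \int_{\tau}^{T} t^{2d} \sum_{B \in \cB} \cosh\big( \widetilde\lambda \rho_B(X,t) \big) \, dt.$$

\begin{thm}\label{thm:smooth}
The functional $\widetilde E$ is real-analytic. Every $X$ at which its Hessian is positive semidefinite, in particular every local minimizer, satisfies
$$ D_N(X) \leq \frac{14 d \,(3 \log N)^{d-1/2}}{N}.$$
For almost every initial set, the flow $\dot X = -\nabla \widetilde E(X)$ converges to such an $X$.
\end{thm}

There is also a version with a pair interaction of the same product form as \eqref{eq:st}. Let $dB$ be the law of the random box whose $2d$ endpoints are independent and uniform on $\T$. The periodic $L^2$-discrepancy is $D_{N,2}(X) = N^{-1} \| \rho_B(X,0) \|_{L^2(dB)}$. Expanding in a Fourier series shows that $Z_2(X,t) = \int \rho_B(X,t)^2 \,dB$ equals
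$$ \sum_{m,n=1}^{N} \prod_{j=1}^{d} \left( \frac13 + \sum_{k=1}^{\infty} e^{-8\pi^2k^2t}\, \frac{\cos (2\pi k (x_{m,j} - x_{n,j}))}{\pi^2 k^2} \right) - \frac{N^2}{3^d}.$$
We set $F_2(X,t) = Z_2(X,t) + 3d L^{2d-4} \log t$.

\begin{thm}\label{thm:pair}
Every local minimizer of $X \mapsto \min_{\tau \leq t \leq T} F_2(X,t)$ satisfies
$$ D_{N,2}(X) \leq \frac{5 \sqrt{d} \,(3\log N)^{d-3/2}}{N}.$$
Theorem \ref{thm:flow} holds for $F_2$ with this bound in place of \eqref{eq:main}.
\end{thm}

For $d=2$ this matches the lower bound $D_{N,2} \gtrsim \sqrt{\log N}/N$ of Roth type (see \cite{hkp}). We do not know whether a pair energy can have the property of Theorem \ref{thm:main}.

\section{Derivation of the Energy Functional}

\subsection{The second variation.} Moving every point independently at random acts, to second order, like the heat flow, plus an error caused by the randomness. The heat flow term only involves the variance of each single displacement. We are therefore free to correlate the displacements in order to reduce the error.

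A \emph{perturbation} is an array $(\xi_{n,j})_{n \leq N, j \leq d}$ of real random variables with $\Ex\, \xi_{n,j}^2 = 1$. Let $V_j \in \R^{dN}$ be the random vector that moves the $j$-th coordinate of each $x_n$ with speed $\xi_{n,j}$ and fixes all other coordinates. For a smooth function $f$ of $X$ put
$$ \cA f = \sum_{j=1}^{d} \Ex\, \nabla_X^2 f\,[V_j, V_j].$$
Let $\omega(f)$ be the smallest eigenvalue of $\nabla_X^2 f$. Since $\sum_j \Ex |V_j|^2 = dN$, we have
\begin{equation}\label{eq:omega}
 \cA f \geq dN \, \omega(f).
\end{equation}
The error term will be measured by
$$ \sigma_B(t)^2 = \sum_{j=1}^{d} \Ex \left( \sum_{n=1}^{N} \xi_{n,j} \, \partial_j u_B(t,x_n) \right)^2.$$

\begin{lem}\label{lem:var}
For every $\psi \in C^2(\R)$, every box $B$ and every $t>0$,
$$ \cA\, \psi(\rho_B) = \partial_t\, \psi(\rho_B) + \psi''(\rho_B)\, \sigma_B(t)^2.$$
\end{lem}

\begin{proof}
The second derivative of $\psi(\rho_B)$ in the direction $V_j$ is
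$$ \psi'(\rho_B) \sum_{n} \xi_{n,j}^2\, \partial_j^2 u_B(t,x_n) + \psi''(\rho_B) \Big( \sum_{n} \xi_{n,j}\, \partial_j u_B(t,x_n) \Big)^2.$$
Take expectations, sum over $j$, and use $\sum_n \Delta u_B(t,x_n) = \partial_t \rho_B$.
\end{proof}

Suppose that $\lambda^2 \sigma_B(t)^2 \leq \alpha/t$ for all $B$, and let $Z = \sum_B \cosh(\lambda \rho_B)$. At a local minimum of $Z(\cdot,t)$, Lemma \ref{lem:var} gives $-t\,\partial_t \log Z \leq \alpha$. On the other hand, if $t > \tau$ minimizes $F(X, \cdot)$, then $-t\, \partial_t \log Z \geq 2d$. When $\alpha < 2d$, the two are incompatible, and a local minimizer of $E$ is forced down to the finest scale $\tau$. It remains to find perturbations with small $\sigma_B$, and to do so for an \emph{arbitrary} set $X$.

\subsection{Balancing by reflections.} Let $\kappa: \Z^{d-1} \to [0,\infty)$ be even, with $0 < H = \sum_k \kappa_k < \infty$. The real functions $g$ on $\T^{d-1}$ with
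$$ \|g\|_\kappa^2 = \sum_{k} \frac{|\widehat g(k)|^2}{\kappa_k} < \infty \qquad (\text{where } 0/0 = 0)$$
form a real Hilbert space of continuous functions. We have $g(y) = \langle g, K_y\rangle_\kappa$ for $K_y = \sum_k \kappa_k \cos(2\pi \langle k, \cdot - y\rangle)$, and $\|K_y\|_\kappa^2 = H$.

\begin{lem}\label{lem:bal}
For any points $(y_n, z_n) \in \T^{d-1} \times \T$, $n \leq N$, there are standard Gaussian variables $\xi_1, \dots, \xi_N$ such that
$$ \Ex \left( \sum_{n=1}^{N} \xi_n\, g(y_n)\, h(z_n) \right)^2 \leq 4 H \|g\|_\kappa^2$$
for all $g$ and every function $h$ that is an average of indicators of arcs.
\end{lem}

\begin{proof}
Label the points so that $0 \leq z_1 \leq \dots \leq z_N < 1$, and consider the unit vectors $w_n = K_{y_n}/\sqrt{H}$. Let $G_0$ be a standard Gaussian vector in their span and define
$$ \xi_n = \langle G_{n-1}, w_n \rangle_\kappa, \qquad G_n = G_{n-1} - 2 \xi_n w_n.$$
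Thus $G_n$ is the reflection of $G_{n-1}$ in the fixed hyperplane $w_n^{\perp}$. Every $G_n$ is therefore a standard Gaussian vector, and every $\xi_n$ is a standard Gaussian variable. For $l<m$, the sum
$$ \sum_{l < n \leq m} \xi_n\, g(y_n) = \frac{\sqrt{H}}{2} \langle g, G_l - G_m \rangle_\kappa$$
has $L^2$-norm at most $\sqrt{H} \|g\|_\kappa$. The indices $n$ for which $z_n$ lies in a given arc form at most two blocks of consecutive integers. This proves the claim when $h$ is the indicator of an arc, and the general case follows by convexity.
\end{proof}

The lemma is a form of the vector Koml\'os theorem of Nikolov \cite{nik13}, whose version for partial sums appears in \cite{brs, chewi}. Writing the partial sums as differences of two Gaussian vectors is the idea of Liu, Sah \& Sawhney \cite{lss}, developed further in \cite{chewi}. Ordering the points along one axis and factorizing in the others follows Nikolov's treatment of Tusn\'ady's problem \cite{nik17}.

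\subsection{Smoothed boxes.} We have
\begin{equation}\label{eq:gauss}
 u_B(t,x) = \mathbb{P}\big(x + \sqrt{2t}\, Y \in B\big),
\end{equation}
where $Y$ is a standard Gaussian vector in $\R^d$. For $B = I_1 \times \dots \times I_d$, this is a product $h_1 \otimes \dots \otimes h_d$ of the functions $h_l = \theta_t * 1_{I_l}$, where $\theta_t(x) = \sum_{k} e^{-4\pi^2k^2t} e^{2\pi i k x}$.

\begin{lem}\label{lem:sigma}
Let $X \in (\T^d)^N$ be arbitrary.
\begin{enumerate}
\item[(a)] For each $t \geq \tau$ there is a perturbation with $\sigma_B(t)^2 \leq \frac{4d}{\pi t} L^{2d-4}$ for all boxes $B$.
\item[(b)] There is a single perturbation with $\sigma_B(t)^2 \leq \frac{8d}{\pi t} L^{2d-3}$ for all boxes $B$ and all $t \geq \tau$.
\item[(c)] Independent signs give $\sigma_B(t)^2 \leq \frac{N}{2t}$ for all boxes $B$ and all $t>0$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $t \geq \tau$. Put $\beta_0 = 0$, $\gamma_0 = 1$ and, for $k \neq 0$,
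$$ \beta_k = 2 e^{-4\pi^2k^2t}, \qquad \gamma_k = \frac{e^{-4\pi^2k^2\tau}}{\pi |k|}.$$
Whatever the arcs are, $|\widehat{h_l'}(k)| \leq \beta_k$ and $|\widehat{h_l}(k)| \leq \gamma_k$. Comparison with integrals gives
$$ \sum_k \beta_k \leq \frac{1}{\sqrt{\pi t}}, \qquad \sum_k \gamma_k \leq 1 + \frac{2}{\pi}\left(1.01 + 2 \log N\right) \leq L.$$
Fix $j$ and choose some $i \neq j$. We obtain $(\xi_{n,j})_{n \leq N}$ from Lemma \ref{lem:bal}, with the $i$-th coordinate playing the role of $z$. Indeed, $\partial_j u_B = g \otimes h$, where
$$ g = h_j' \otimes \bigotimes_{l \neq i,j} h_l, \qquad h = h_i,$$
and $h_i$ is an average of indicators of translates of $I_i$.

For (a), let $\kappa$ be the tensor product of $\beta$ in the $j$-th coordinate and $\gamma$ in the other $d-2$ coordinates. It does not depend on $B$. Since $|\widehat g| \leq \kappa$, we have $\|g\|_\kappa^2 \leq H \leq L^{d-2}/\sqrt{\pi t}$. Each $j$ thus contributes at most $4H^2 \leq 4L^{2d-4}/(\pi t)$.

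For (b), let $\kappa = \gamma \otimes \dots \otimes \gamma$, which depends on neither $B$ nor $t$. Then $H \leq L^{d-1}$ and
$$ \|g\|_\kappa^2 \leq L^{d-2} \sum_{k \neq 0} \frac{\beta_k^2}{\gamma_k} \leq 8\pi L^{d-2} \sum_{k \geq 1} k e^{-4\pi^2k^2t} \leq \frac{2L^{d-2}}{\pi t}.$$
In the last step we used $k e^{-ak^2} \leq \int_{k-1}^{k} 2x e^{-ax^2} dx$ for $a>0$. Each $j$ contributes at most $8L^{2d-3}/(\pi t)$.

For (c), we have $\sigma_B(t)^2 = \sum_n |\nabla u_B(t,x_n)|^2$. Differentiating the Gaussian density in \eqref{eq:gauss} bounds the derivative of $u_B$ in any unit direction by $\Ex|Y_1|/\sqrt{2t} \leq 1/\sqrt{2t}$.
\end{proof}

The difference between (a) and (b) is the reason for taking a minimum over $t$ in the definition of $E$: at a local minimizer, only one scale has to be balanced.

\section{Proofs of the Theorems}

\subsection{An inequality.} In Lemmas \ref{lem:key} and \ref{lem:ends}, the family $\cB$ in the definition of $F$ may be any finite nonempty family of boxes.

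\begin{lem}\label{lem:key}
For all $X$ and all $t \geq \tau$,
$$ \partial_t F(X,t) \geq \frac{d}{2t} + dN\, \omega(F)(X,t).$$
\end{lem}

\begin{proof}
Use the perturbation of Lemma \ref{lem:sigma}(a) if $\lambda = L^{2-d}$, and that of Lemma \ref{lem:sigma}(c) otherwise. In both cases $\lambda^2 \sigma_B(t)^2 \leq 4d/(\pi t)$ for every box. Let $Z = \sum_{B} \cosh(\lambda \rho_B)$. As quadratic forms, $\nabla_X^2 \log Z \leq Z^{-1} \nabla_X^2 Z$. By \eqref{eq:omega} and Lemma \ref{lem:var},
$$ dN\, \omega(F) \leq \frac{\cA Z}{Z} \leq \frac{\partial_t Z}{Z} + \frac{4d}{\pi t} = \partial_t F - \left(2 - \frac{4}{\pi}\right) \frac{d}{t}.$$
Since $2 - 4/\pi > 1/2$, the claim follows.
\end{proof}

\subsection{The coarsest and the finest scale.} Put $F_* = 2d \log T + \log (2\#\cB)$. The next two lemmas hold for any value $0 < \lambda \leq 1$ in the definition of $F$.

\begin{lem}\label{lem:ends}
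For every $X$ and every box $B$, we have $|\rho_B(X,T)| \leq 1$ and $|\partial_t \rho_B(X,T)| \leq d/T$. Consequently,
$$ F(X,T) \leq F_* \qquad \text{and} \qquad \partial_t F(X,T) > 0.$$
If $F(X,t) \leq F_*$ for some $t \geq \tau$, then
\begin{equation}\label{eq:max}
 \lambda \max_{B \in \cB} |\rho_B(X,t)| \leq 10 d \log N + \log (4 \#\cB).
\end{equation}
\end{lem}

\begin{proof}
Since $4\pi^2 > 39$, at $t=T$ we have $|\theta_t - 1| \leq 3N^{-39}$ and $|\partial_t \theta_t| \leq 80 N^{-39}$. As $d \leq N$, the heat kernel on $\T^d$ is within $6dN^{-39}$ of $1$ at that time, and its time derivative is at most $160 dN^{-39}$ in absolute value. Integrating over $B$ and summing over the $N$ points gives the first two bounds. The next two follow from $\cosh 1 < 2$ and $\partial_t F \geq 2d/t - \max_B |\partial_t \rho_B|$. Finally, $F(X,t) \leq F_*$ implies
$$ \tfrac12 e^{\lambda |\rho_B(X,t)|} \leq 2\#\cB\, (T/\tau)^{2d} \qquad \text{for all } B \in \cB,$$
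and $T/\tau \leq N^5$.
\end{proof}

\begin{lem}\label{lem:fine}
Let $\cB$ be the grid family of \S 2.1 and let $\tau \leq t \leq 2\tau$. Then
\begin{equation}\label{eq:unsmooth}
 N D_N(X) \leq \max_{B \in \cB} |\rho_B(X,t)| + 6d.
\end{equation}
If moreover $F(X,t) \leq F_*$, then $D_N(X) \leq 20 d (\log N)/(\lambda N)$.
\end{lem}

\begin{proof}
Let $R$ be a box. Move the endpoints of each of its proper arcs outwards to grid points, by at least $1/N$ and at most $2/N$, taking the whole circle if the ends meet. This gives $B^+ \in \cB$. Moving them inwards in the same way gives a box $B^-$ that is either empty or in $\cB$. The volumes of $B^{\pm}$ differ from $|R|$ by at most $4d/N$. By Chebyshev's inequality,
$$ \mathbb{P}\big(\sqrt{2t}\, \|Y\|_\infty \geq 1/N\big) \leq 2dtN^2 \leq 4d/N^2,$$
so \eqref{eq:gauss} implies
$$ u_{B^-}(t,\cdot) - \frac{4d}{N^2} \leq 1_R \leq u_{B^+}(t,\cdot) + \frac{4d}{N^2}.$$
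Summing over the points proves \eqref{eq:unsmooth}, since $4d + 4d/N \leq 6d$. As $\#\cB \leq N^{2d}$, the right-hand side of \eqref{eq:max} is at most $13 d \log N$. Together with $6d \leq 6d(\log N)/\lambda$, this gives the last claim.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}.}
\begin{proof}
Let $X$ be a local minimizer of $E$, and choose $t \in [\tau,T]$ with $E(X) = F(X,t)$. For all $X'$ near $X$,
$$ F(X',t) \geq E(X') \geq E(X) = F(X,t).$$
Hence $X$ is a local minimizer of the smooth function $F(\cdot,t)$, and $\omega(F)(X,t) \geq 0$. Lemma \ref{lem:key} gives $\partial_t F(X,t) > 0$. Since $t$ minimizes $F(X,\cdot)$ on $[\tau,T]$, this forces $t = \tau$. Therefore $F(X,\tau) \leq F(X,T) \leq F_*$, and Lemma \ref{lem:fine} applies.
\end{proof}

\subsection{Proof of Theorem \ref{thm:flow}.} We use two classical results. By \L ojasiewicz's theorem \cite{loj}, a trajectory of the gradient flow of a real-analytic function that remains in a compact set converges to a critical point. By the center-stable manifold theorem \cite[Theorem III.7]{shub}, a critical point $p$ at which the Hessian has a negative eigenvalue has an open neighborhood $U_p$ with the following property: the points whose forward trajectory under $-\nabla f$ stays in $U_p$ lie in a $C^1$ submanifold of positive codimension. The following consequence is standard (compare \cite{lee}).

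\begin{lem}\label{lem:ae}
Let $f$ be real-analytic on $(\T^d)^N$ or on $(\T^d)^N \times (0,\infty)$. For almost every initial point, the forward trajectory of $-\nabla f$ either leaves every compact set or converges to a critical point with positive semidefinite Hessian.
\end{lem}

\begin{proof}
A trajectory that does neither converges to a critical point at which the Hessian has a negative eigenvalue. Countably many of the sets $U_p$ cover all such critical points, and from some integer time on the trajectory stays in one of them. The initial point thus lies in a countable union of preimages of null sets under local diffeomorphisms.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:flow}]
Let $K = (\T^d)^N \times [\tau,T]$. By Lemma \ref{lem:key}, every critical point of $F$ in $K$ has $\omega(F) < 0$, so its Hessian is not positive semidefinite. By Lemma \ref{lem:ae}, the set $S$ of points whose forward trajectory stays in $K$ is null.

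By Lemma \ref{lem:ends}, the vector field in \eqref{eq:flow} is transversal to $\{t = T\}$ and points into $K$ there. A trajectory starting at $(X_0,T)$ can therefore leave $K$ only through $\{t=\tau\}$. Let $A$ be the set of $X_0$ for which it never reaches $t = \tau$. Denote the flow by $\varphi_s$. For small $\varepsilon$, transversality shows that $(X_0,s) \mapsto \varphi_s(X_0,T)$ is a local diffeomorphism on $(\T^d)^N \times (0,\varepsilon)$. It maps $A \times (0,\varepsilon)$ into $S$, so $A$ is null.

If $X_0 \notin A$, the trajectory reaches a point $(X,\tau)$. Since $F$ does not increase along the flow, $F(X,\tau) \leq F(X_0,T) \leq F_*$, and Lemma \ref{lem:fine} applies.
\end{proof}

\subsection{Proofs of the Propositions.}
\begin{proof}[Proof of Proposition \ref{prop:sparse}]
The two preceding proofs use the special form of $\cB$ only through Lemma \ref{lem:fine}. Since $\log \#\cB_q \lesssim_d \log N$, they yield, by \eqref{eq:max},
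$$ M = \max_{B \in \cB_q} |\rho_B(X,\tau)| \lesssim_d (\log N)^{d-1}.$$
We extend this bound to all boxes. The measure $\nu = e^{\tau\Delta} \sum_n \delta_{x_n}$ is positive and absolutely continuous, and $\rho_B(X,\tau) = \nu(B) - N|B|$.

Let $y \in [0,1)^d$. The base $b$ expansion of $y_j$ writes $[0,y_j)$ as a disjoint union of sets $I_{j,m}$, $m \geq 1$, where $I_{j,m}$ is empty or an arc of level $m$. All $I_{j,m'}$ with $m' \geq m$ lie in the $b$-adic interval $J_{j,m}$ of length $b^{1-m}$ containing $y_j$, and $J_{j,m}$ is itself an arc of level $m$. Put $Q = \binom{q+d}{d}$. Then $[0,y)$ is the disjoint union of at most $Q$ boxes $\prod_j I_{j,m_j} \in \cB_q$, those with $\sum_j m_j \leq q+d$, and a remainder. The remainder is covered by the boxes $\prod_j J_{j,m_j}$ with $\sum_j m_j = q+d$. There are at most $Q$ of these. Each belongs to $\cB_q$ and has volume $b^{-q} \leq 1/N$, hence $\nu$-measure at most $M+1$. It follows that
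$$ |\rho_{[0,y)}(X,\tau)| \leq Q(2M+1).$$
By continuity this holds for all $y \in [0,1]^d$. Up to a null set, every box is a signed sum of at most $3^d$ boxes $[0,y)$. Now apply \eqref{eq:unsmooth}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:steps}]
Below, $C$ denotes absolute constants. Differentiating the Gaussian density in \eqref{eq:gauss} gives, for every unit vector $v \in \R^{dN}$,
$$ |\partial_v^m \rho_B| \leq C \sqrt{N}\, t^{-m/2} \quad (1 \leq m \leq 3), \qquad |\partial_t^m \rho_B| \leq C N d^m t^{-m} \quad (1 \leq m \leq 2).$$
Up to a constant, $F - 2d\log t$ is the logarithm of the sum of the exponentials $e^{\pm \lambda \rho_B}$. Its derivatives are polynomials in weighted averages of products of derivatives of $\pm\lambda\rho_B$, so
$$ |\partial_v^3 F| \leq C N^{3/2} t^{-3/2}, \qquad |\partial_t^2 F| \leq C d^2 N^2 t^{-2}.$$
Fix a small absolute constant $c>0$. While $t > 2\tau$, perform the following step.
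\begin{enumerate}
\item If $\partial_t F \geq d/(4t)$, replace $t$ by $(1 - c/(dN^2))\,t$. By Taylor's theorem, $F$ drops by at least $(c/4 - Cc^2) N^{-2}$.
\item Otherwise, Lemma \ref{lem:key} gives $\omega(F) \leq -1/(4Nt)$. Let $v$ be a unit eigenvector for $\omega(F)$ with $\langle \nabla_X F, v\rangle \leq 0$, and replace $X$ by $X + cN^{-5/2}\sqrt{t}\, v$. Then $F$ drops by at least $(c^2/8 - Cc^3)N^{-6}$.
\end{enumerate}
We start with $F \leq F_*$, and $F \geq 2d\log \tau + \log \#\cB \geq F_* - 11 d \log N$ throughout. The process therefore stops after $\mathcal{O}(dN^6 \log N)$ steps, with $\tau \leq t \leq 2\tau$ and $F \leq F_*$. Lemma \ref{lem:fine} applies.
\end{proof}

\subsection{Proofs of Theorems \ref{thm:smooth} and \ref{thm:pair}.}
\begin{proof}[Proof of Theorem \ref{thm:smooth}]
The integrand is real-analytic for $t>0$, hence so is $\widetilde E$. Suppose that its Hessian is positive semidefinite at $X$, and put $Z(t) = \sum_B \cosh(\widetilde\lambda \rho_B(X,t))$. The perturbation of Lemma \ref{lem:sigma}(b) satisfies $\widetilde\lambda^2 \sigma_B(t)^2 \leq d/t$ for all $t \geq \tau$. By Lemma \ref{lem:var} and an integration by parts,
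$$ 0 \leq \cA \widetilde E \leq \int_\tau^T t^{2d} \Big( Z'(t) + \frac{d}{t} Z(t) \Big) dt \leq T^{2d} Z(T) - d \int_\tau^T t^{2d} Z(t)\, \frac{dt}{t}.$$
Since $d \log 2 > 1$, some $t \in [\tau,2\tau]$ has $t^{2d} Z(t) \leq T^{2d} Z(T)$. Lemmas \ref{lem:ends} and \ref{lem:fine}, with $\widetilde\lambda$ in place of $\lambda$, give
$$ D_N(X) \leq \frac{20 d \log N}{\widetilde\lambda N} \leq \frac{14 d L^{d-1/2}}{N}.$$
The statement about the flow is Lemma \ref{lem:ae}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:pair}]
Apply Lemma \ref{lem:var} with $\psi(r) = r^2$ and the perturbation of Lemma \ref{lem:sigma}(a), and integrate over $B$. For $t \geq \tau$ this gives
$$ dN\, \omega(F_2) \leq \partial_t Z_2 + \frac{8d}{\pi t} L^{2d-4} < \partial_t F_2.$$
By Lemma \ref{lem:ends}, $Z_2(X,T) \leq 1$ and $|\partial_t Z_2(X,T)| \leq 2d/T$, so $\partial_t F_2(X,T)>0$. The arguments of \S 4.3 and \S 4.4 now apply to $F_2$. They show that every local minimizer, and the outcome of the flow for almost every $X_0$, satisfies $F_2(X,\tau) \leq 1 + 3dL^{2d-4} \log T$. Hence
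$$ Z_2(X,\tau) \leq 1 + 15 d L^{2d-4} \log N \leq 6d L^{2d-3}.$$
It remains to remove the smoothing. A random box contains exactly one of the points $x$ and $x+w$ with probability at most $2\sum_j |w_j|$, because one of its endpoints has to fall between them. By \eqref{eq:gauss} and Jensen's inequality,
$$ \int \big(1_B(x) - u_B(\tau,x)\big)^2 dB \leq 2d\sqrt{2\tau} \leq \frac{3d}{N^2}$$
for every $x$. The triangle inequality in $L^2(dB)$ now gives
$$ N D_{N,2}(X) \leq \sqrt{Z_2(X,\tau)} + \sqrt{3d} \leq 5\sqrt{d}\, L^{d-3/2}. \qedhere$$
\end{proof}

\end{document}
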